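# Concurrent Dynamic Epistemic Logic with Two or More Agents Is $\Pi^1_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent Dynamic Epistemic Logic (CDEL) adds true concurrency to van Ditmarsch's logic of Epistemic Actions (EA). We prove that validity over S5 models, with a countably infinite set of atoms, is $\Pi^1_2$-complete for CDEL with at least two agents and for EA with at least three. These logics are therefore undecidable and have no recursive axiomatization, even with $\omega$-rules. Over finite models their validity problems are $\Pi^0_1$-complete. The results use neither common knowledge nor iteration. They hold whether or not learning is required to preserve the distinctions that agents could already make. When this is required, EA with two agents is decidable, so there true concurrency alone causes the jump.

## 1 Introduction

Dynamic Epistemic Logic has two classical ways of describing an action. Action Model Logic [6] specifies which events each agent can distinguish, and it is decidable and completely axiomatized. Epistemic Actions [2; 4, Chapter 5] builds actions from tests, choices and a learning operator. Here what an agent can distinguish is computed from the *results* of the actions.

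Concurrent Dynamic Epistemic Logic [3] extends the second approach with the true concurrency of Peleg [5]. A proof system was proposed with it. However, Benevides and Lima [1] regard completeness and decidability as missing from this approach. To obtain them, they replace true concurrency by interleaving of action models and leave out common knowledge. This raises the question whether true concurrency can be kept.

*Example.* Anne and Bob know that one of two things has happened. Either nothing was announced, or $p$ was announced to both while Bob concurrently found out whether $q$. In fact nothing was announced. Can Anne exclude the second possibility? The learning operator compares results up to bisimilarity. So she cannot exclude it exactly when announcing $p$ would have changed nothing, that is, when $p$ was already common knowledge. A question about one agent's knowledge has tested the bisimilarity of two entire models.

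This work shows that such tests rule out any recursive axiomatization. Validity is $\Pi^1_2$-complete for CDEL with two or more agents and for EA with three or more (Theorem 5.1), and common knowledge is not needed for this. Restricting to finite models does not restore axiomatizability (Theorem 5.3). Under what we call the guarded reading of the learning operator, two agents without concurrency give a decidable logic (Theorem 5.4).

Earlier undecidability results in the area use extra operators. Miller and Moss [8] obtain $\Sigma^1_1$-complete satisfiability from iterated announcements, and Ågotnes, van Ditmarsch and French [9] obtain undecidability from quantified announcements. Our languages have neither operator, and they lie a level higher than the logics of [8]. The calculi of [10, 11] interpret learning operators by action models and are not affected. Nor is the decidable logic of [12], which has a modality for a given bisimulation.

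Three ingredients have precedents. Bisimilarity of recursively presented systems is known to be $\Sigma^1_1$-complete [13]. Our encoding of time, in which each row has a successor row, resembles the $\forall\exists$ encodings for HyperLTL [14]. The collapse of ill-founded elements under bisimulation is familiar from non-well-founded set theory [15].

Section 2 presents the logics. Section 3 develops the bisimulation tests, and Section 4 gives the reduction. Section 5 states the theorems and Section 6 concludes. The longer proofs are in the appendices.

## 2 Epistemic Actions and Concurrent Dynamic Epistemic Logic

This section is based on [2, 3, 4]. The definitions are restated in one notation rather than quoted, and all our theorems refer to them as given here.

### 2.1 Language and Semantics

Fix a countably infinite set $P$ of atoms and a finite set $A$ of agents.

**Definition 2.1.** The formulas and actions *for* a group $B\subseteq A$ are

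$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_G\varphi\mid[\alpha]\psi$$
$$\alpha::=\ ?\varphi\mid L_G\beta\mid\alpha;\gamma\mid\alpha\cup\alpha\mid\alpha\,!\,\alpha\mid\alpha\cap\alpha .$$

Here $i\in B$, $G\subseteq B$, $\beta$ is an action for $G$, and $\psi,\gamma$ are for the group $gr(\alpha)$. We put $gr(?\varphi)=\emptyset$ and $gr(L_G\beta)=G$, and binary operators intersect the groups of their arguments. CDEL is the language for $A$, and EA is its fragment without $\cap$.

We write $\hat K_i$ and $\langle\alpha\rangle$ for the duals. The *type* $t(\alpha)$ is obtained from $\alpha$ by replacing each local choice $!$ outside tests by $\cup$.

**Definition 2.2.** A *model* has a set of worlds, a group of agents, an equivalence relation $\sim_i$ for each agent of the group, and a valuation (a subset of $P$) at each world. A *state* is a model with a distinguished world. Bisimilarity, written $\simeq$, has its usual meaning and relates only states with the same group.

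**Definition 2.3.** Let $i$ be in the group of $M$. Put $(M,w)\approx_i x$ if $(M,v)\simeq x$ for some $v\sim_i w$. For sets of states, put $S\approx_i S'$ if every member of either set whose group contains $i$ is $\approx_i$ to a member of the other.

Thus $x\approx_i y$ says that the two $i$-classes realize the same bisimilarity types. In particular, $x$ is then bisimilar to some world in the model of $y$.

**Definition 2.4.** Atoms, connectives, $K_i$ and $C_G$ are interpreted as usual. The formula $[\alpha]\psi$ holds at a state if every *outcome* of $\alpha$ there has a member satisfying $\psi$. Outcomes at $(M,w)$ are sets of states, defined as follows.

1. If $w$ satisfies $\varphi$, then $?\varphi$ has the outcome $\{(M',w)\}$, where $M'$ consists of the $\varphi$-worlds and has the empty group. Otherwise it has no outcome.
2. $\alpha\cup\beta$ has the outcomes of $\alpha$ and those of $\beta$. The action $\alpha\,!\,\beta$ has only those of $\alpha$.
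3. $\alpha\cap\beta$ has the outcomes $S\cup T$, where $S$ is an outcome of $\alpha$ and $T$ is an outcome of $\beta$.
4. $\alpha;\beta$ has the outcomes $\bigcup_{x\in S}T_x$, where $S$ is an outcome of $\alpha$ and each $T_x$ is an outcome of $\beta$ at $x$.
5. $L_G\alpha$ has the outcomes $\{(N,(w,S))\}$, where $S$ is an outcome of $\alpha$.

The model $N$ in clause 5 has group $G$. Its worlds are the pairs $(v,S)$ with $S$ an outcome of $t(\alpha)$ at $(M,v)$. We call $v$ the *origin* of such a pair, and the pair inherits its valuation. For $i\in G$ we consider two readings of $(v,S)\sim_i(v',S')$.

- *Unguarded:* $S\approx_i S'$, and also $v\sim_i v'$ if $i$ is in the group of no member of $S\cup S'$.
- *Guarded:* $S\approx_i S'$ and $v\sim_i v'$.

We take the unguarded clause to be the original one. It can make an agent forget a distinction, and the guarded clause is the natural correction. **Except for Theorem 5.4, every statement below holds under both readings.**

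We say that $v$ is *near* $w$ if the reading is unguarded or $v\sim_a w$. If $\{x\}$ is an outcome, we call $x$ a *result*. Validity means truth at all states with group $A$.

**Example 2.5.** The following computations will be used repeatedly.

- $L_G?\varphi$ restricts the model to its $\varphi$-worlds and keeps the relations of $G$.
- Consider $L_G(\beta_1\cup\dots\cup\beta_k)$, where each branch is $?\varphi$ or $L_i?\varphi$ for one fixed agent $i$. Each branch contributes a copy of its $\varphi$-worlds. Agents other than $i$ relate two copies iff they relate the origins. Agent $i$ does the same for copies that come from tests, and never relates these to copies that come from $L_i$. She relates two copies from $L_i$ iff their restricted $i$-classes contain the same valuations and, in the guarded reading, she relates the origins.

## 3 Bisimulation Tests

We treat two settings together.

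- **Setting I:** $A=\{a,b\}$, and $\cap$ is available.
- **Setting II:** $A\supseteq\{a,b,c\}$, and $\cap$ is not used.

We write $M|\varphi$ for the restriction of $M$ to its $\varphi$-worlds, keeping only the relations of $a$ and $b$. Fix an atom $q$ and put $kw_i=K_iq\vee K_i\neg q$.

### 3.1 Comparing Results

A *pattern* is an action for $\{a,b\}$, without $!$ and $\cap$, all of whose results have group $\{a,b\}$.

**Definition 3.1.** Let $\varphi$ be a formula and $\rho$ a pattern. In Setting I, $\mathrm{Sim}(\varphi,\rho)$ is

$$\langle L_{ab}?\varphi\rangle K_a\neg kw_b\ \wedge\ \big\langle L_{ab}\big(L_{ab}?\varphi\ !\ (\rho\cap(L_b?q\cup L_b?\neg q))\big)\big\rangle\hat K_a\,kw_b .$$

In Setting II it is

$$\big\langle L_A(?\top\ !\ (L_c?q\cup L_c?\neg q))\big\rangle\ \big\langle L_A(\beta_1\ !\ (\beta_2\ \cup\ ?\top))\big\rangle\hat K_a\,kw_c ,$$

where $\beta_1=L_A?\neg kw_c;L_A?\varphi;L_{ab}?\top$ and $\beta_2=L_A?kw_c;L_{ab}?\top;\rho$.

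**Lemma 3.2.** In Setting II, assume that $kw_c$ is false throughout $M$. Consider the condition

> $(*)$ $M,w\models\varphi$, and $(M|\varphi,w)\approx_a x$ for some result $x$ of $\rho$ at $(M|\top,v)$ with $v$ near $w$.

(a) If $M,w\models\mathrm{Sim}(\varphi,\rho)$, then $(*)$ holds.

(b) The converse holds provided that $M|\varphi,w\models K_a\neg kw_b$.

*Proof.* *Setting I.* The first conjunct says that $w$ satisfies $\varphi$ and that the proviso holds. Assume it. The model built by the second conjunct has two kinds of worlds:

- worlds $(v,\{(M|\varphi,v)\})$, among them the actual world;
- worlds $(v,\{x,y\})$, where $x$ is a result of $\rho$ and $y$ has group $\{b\}$.

Worlds of the second kind satisfy $kw_b$, because $y$ can be matched only by a state with group $\{b\}$ and the same value of $q$.

Suppose that a world of the first kind, with origin $v$, is $a$-related to the actual world. Then $(M|\varphi,v)$ is bisimilar to a world in the $a$-class of $w$ in $M|\varphi$, so it falsifies $kw_b$. Worlds of the first kind with $b$-related origins are $b$-related, so $kw_b$ is still false in the new model.

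Hence $\hat K_a\,kw_b$ holds iff the actual world is $a$-related to a world of the second kind. Agent $a$ ignores $y$, so this is $(*)$.

*Setting II.* By Example 2.5, the first action produces a model $M'$ with two copies $v^0,v^1$ of each world $v$. The actual world is $w^0$, and $kw_c$ holds exactly at the copies $v^1$. The worlds $v^0$ form a copy of $M$. The worlds $v^1$, with the relations of $a$ and $b$, form a copy of $M|\top$. Up to isomorphism, therefore, $\beta_1$ produces $(M|\varphi,v)$ at $v^0$, and $\beta_2$ produces the results of $\rho$ at $v^1$.

In the second action, $c$ belongs to the group of no result of a branch. So $c$ relates worlds according to their origins. The branch $?\top$ makes every world of $M'$ an origin. Thus $kw_c$ holds at a world iff its origin is some $v^1$.

Agent $a$ distinguishes the actual world from all worlds of the branch $?\top$. So $\hat K_a\,kw_c$ holds iff she relates it to a world of the branch $\beta_2$. Since $w^0\sim_a v^1$ iff $w\sim_a v$, this is $(*)$. ∎

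### 3.2 Prepared Models

Fix atoms $s,m,f$, for *start*, *main* and *flag*.

**Definition 3.3.** A model is *prepared* if the following hold.

- **(P1)** At most one of $s,m,f$ is true at each world. In Setting II, $kw_c$ is false everywhere.
- **(P2)** Any $a$-class that contains an $s$-world consists of $s$-worlds.
- **(P3)** If $w$ is an $s$-world, $v$ is near $w$, and their $a$-classes contain the same valuations, then $v\sim_a w$.

Let $\mathrm{prep}$ be the composition of three actions:

1. $L_A?(\text{at most one of }s,m,f)$;
2. in Setting II only, $L_A?\neg kw_c$;
3. $L_A(L_a?s\ \cup\ ?\neg s)$.

Every result of $\mathrm{prep}$ is prepared. Indeed, the second step deletes whole $c$-classes, and the third changes only $\sim_a$. Example 2.5 gives (P2), and also (P3) in the unguarded reading. In the guarded reading (P3) is trivial.

For an $m$-world $w$, let $\mathrm{Row}(w)$ be its connected component in $M|m$.

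**Definition 3.4.** Put $\eta=(m\vee f)\wedge\hat K_bf$ and $\theta^\dagger=m\vee(f\wedge K_b(m\to\theta))$. Define

$$\mathrm{Box}\,\theta=\mathrm{Sim}(\theta^\dagger,\ L_{ab}?\eta),$$
$$\mathrm{Free}\,\theta=\mathrm{Box}\top\wedge\mathrm{Sim}\big(\theta^\dagger,\ L_{ab}L_b?\eta\,;\,L_{ab}(L_b?\top\ \cup\ ?m)\big).$$

**Lemma 3.5.** Let $w$ be an $m$-world of a prepared model $M$.

(a) If $w$ satisfies $\mathrm{Box}\,\theta$, then $\theta\wedge\hat K_bf$ holds throughout $\mathrm{Row}(w)$.

(b) Suppose that $\theta$ is constant on $b$-classes and $w$ satisfies $\mathrm{Free}\,\theta$. Then each $u\in\mathrm{Row}(w)$ is $a$-related to two $m$-worlds that are bisimilar to $u$ in $M|m$, one satisfying $\theta$ and one falsifying it.

*Proof.* (a) By Lemma 3.2, $(M|\theta^\dagger,w)$ is bisimilar to a world of $M|\eta$. The formula $\hat K_bf$ holds throughout the latter model. So every $u\in\mathrm{Row}(w)$ is $b$-related to an $f$-world that satisfies $\theta^\dagger$. By (P1) that world satisfies $K_b(m\to\theta)$.

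(b) Let $M_1$ be the model produced by $L_{ab}L_b?\eta$. Each of its $b$-classes contains an $f$-world. In the unguarded reading, distinct $b$-classes of $M_1$ have distinct sets of valuations.

So in both readings the second action produces the following model $M_2$. It has a copy $v^+$ of every world of $M_1$ and a copy $v^-$ of every $m$-world. Agent $a$ ignores the signs. Agent $b$ relates two copies iff they have the same sign and $b$-related origins. For an $m$-world $v$, the worlds $v^+$ and $v^-$ are $a$-related and bisimilar in $M_2|m$. Only $v^+$ satisfies $\hat K_bf$.

By Lemma 3.2, $(M|\theta^\dagger,u)$ is bisimilar to some $v^+$ or $v^-$. Choose $u^+,u^-\sim_a u$ bisimilar to $v^+,v^-$ respectively. Bisimulations restrict to the $m$-worlds, so $u,u^+,u^-$ are bisimilar in $M|m$. Finally, (a) applied to $\mathrm{Box}\top$ shows that a world of the row satisfies $\hat K_bf$ in $M|\theta^\dagger$ iff it satisfies $\theta$ in $M$. ∎

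### 3.3 Histories

One bisimulation test can supply a time dimension. Let $\Lambda$ be a finite set of *labels*, identified with fresh atoms.

**Definition 3.6.** A *history* is a connected model $F$ for $\{a,b\}$ with maps $\ell_t:F\to\Lambda$ for $t\in\mathbb N$. Its $a$-classes are called *cells* and its $b$-classes *links*. Its $q$-worlds are *sources* and its other worlds are *targets*. We require that every link contains a source and a target, and that every $\ell_t$ is constant on links.

Take two more atoms $p_0,p_1$. For $\varepsilon\in\{0,1\}$ and $\lambda\in\Lambda$ put

$$\nu_\varepsilon=s\vee m\vee(\hat K_ap_\varepsilon\wedge\neg p_\varepsilon),\qquad \lambda^\varepsilon=\hat K_b(\lambda\wedge\nu_\varepsilon),\qquad \mathrm{on}=\bigvee_{\lambda\in\Lambda}\lambda^0 .$$

Read $\lambda^0$ as "the present label is $\lambda$" and $\lambda^1$ as "the next label is $\lambda$". Let $\mathrm{wf}$ say that $\hat K_b(m\wedge q)$ and $\hat K_b(m\wedge\neg q)$ hold, that exactly one $\lambda^0$ holds, and that exactly one $\lambda^1$ holds. Define

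$$\mathrm{Step}=\mathrm{Sim}(\nu_1,L_{ab}?\nu_0),$$
$$\mathrm{Hist}(\theta,\theta_0)=s\wedge\mathrm{Step}\wedge\mathrm{on}\wedge\hat K_b(m\wedge\theta_0)\wedge K_a\big(\mathrm{on}\to K_b(m\to(\mathrm{Box}\,\mathrm{wf}\wedge\theta))\big).$$

Recall that a *bounded morphism* is a map whose graph is a bisimulation.

**Lemma 3.7.** Let $M$ be prepared and $M,w\models\mathrm{Hist}(\theta,\theta_0)$. Then there are a history $F$, a world $e\in F$ and bounded morphisms $h_t:F\to M|m$ such that:

1. in $M$, the world $h_t(u)$ satisfies $\lambda^\varepsilon$ iff $\lambda=\ell_{t+\varepsilon}(u)$;
2. in $M$, every $h_t(e)$ satisfies $\theta$, and $h_0(e)$ satisfies $\theta_0$.

*Proof.* Write $u\rhd u'$ for $(M|\nu_1,u)\simeq(M|\nu_0,u')$. In that case $u$ and $u'$ have the same valuation, and $u$ satisfies $\lambda^1$ iff $u'$ satisfies $\lambda^0$.

By Lemma 3.2, $(M|\nu_1,w)\approx_a(M|\nu_0,v)$ for some $v$ near $w$. By (P2), both $a$-classes consist of $s$-worlds, so neither restriction removes anything from them. They therefore contain the same valuations, and (P3) gives $v\sim_a w$. Thus there is a sequence $w=w_0\rhd w_1\rhd\cdots$ inside the $a$-class of $w$.

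Choose an $m$-world $e_0\sim_b w_0$ satisfying $\theta_0$. By bisimilarity, extend it to $e_0\rhd e_1\rhd\cdots$ with $e_t\sim_b w_t$. If $w_t$ satisfies $\mathrm{on}$, then $e_t$ satisfies $\mathrm{Box}\,\mathrm{wf}\wedge\theta$. Then some $\lambda^1$ holds at $w_t$, so $w_{t+1}$ satisfies $\mathrm{on}$. By induction, every $e_t$ satisfies $\mathrm{Box}\,\mathrm{wf}\wedge\theta$.

Form the model of all sequences $u_0\rhd u_1\rhd\cdots$ of $m$-worlds, with coordinatewise relations and the common valuation. Let $F$ be the component of $e=(e_t)_t$, and let $h_t(u)=u_t$.

Only the back condition needs checking. Let $z\sim_i u_t$ be an $m$-world. Apply the bisimulations successively to the later coordinates and to the earlier ones. This gives $u'\sim_i u$ with $u'_t=z$.

Each $u_t$ lies in $\mathrm{Row}(e_t)$, so it satisfies $\mathrm{wf}$. Let $\ell_t(u)$ be its present label. ∎

The *profile* of a cell at time $t$ is the set of triples $(\text{value of }q\text{ at }u,\ \ell_t(u),\ \ell_{t+1}(u))$ for $u$ in the cell. A *rule* is a condition on profiles. Every rule $R$ is expressed by a Boolean combination of formulas $\hat K_a(m\wedge\pm q\wedge\lambda^0\wedge\kappa^1)$, which we also call $R$. By Lemmas 3.5 and 3.7, if $h_t(e)$ satisfies $\mathrm{Box}\,R$, then every cell obeys $R$ at time $t$.

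## 4 The Reduction

### 4.1 Orders and Machines

Fix a $\Sigma^1_2$ set $U\subseteq\mathbb N$. We use the normal form given by the Kleene–Brouwer ordering [17]. There are linear orders $\mathcal O_n^X$ on $\mathbb N$, decidable uniformly in $n$ and an oracle $X\subseteq\mathbb N$, such that

$$n\in U\iff\mathcal O_n^X\text{ is a well-order for some }X .$$

Fix $n$. Let $\prec^X$ order $\mathbb N$ as $\mathcal O_n^X+\omega+\omega$, placing the three summands on the residues $0,1,2$ modulo $3$. Let $D_1$ be the union of the first two summands, and let $D_2=\mathbb N$. Define

$$r^X(i,j)=\begin{cases}1&\text{if }j\prec^X i\text{ and }i\in D_1,\\ 2&\text{if }j\prec^X i\text{ and }i\notin D_1,\\ 0&\text{otherwise.}\end{cases}$$

From $n$ we compute a deterministic Turing machine with one tape, infinite to the right, which holds $X$ on a read-only *oracle track*. It runs through all pairs $(i,j)$. For each pair it writes the *mark* $r^X(i,j)$ on square $i$, writes a *pointer* on square $j$, and then erases both. Marks and pointers have their own tracks.

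Let $\Gamma$ be the finite set of contents of a square, including the control state if the head is there. The content $c_t^X(i)$ of square $i$ at time $t$ obeys a local law

$$c_{t+1}^X(i)=g\big(c_t^X(i-1),\,c_t^X(i),\,c_t^X(i+1)\big),\qquad c_t^X(-1)=\# .$$

### 4.2 Rules

A label is a tuple $(\sigma,\tau,d,r,z)$ with $d,z\in\{0,1\}$ and $r\in\{0,1,2\}$. Each of $\sigma$ and $\tau$ is a *status*, consisting of a content in $\Gamma$ and a clock value *wait*, *fire* or *done*.

For a source, $\sigma$ is its *own* status and $\tau$ is its *far* status. For a target, the two are exchanged.

The rule $R$ requires the following of a cell at times $t$ and $t+1$.

- **(R1)** The cell contains sources and targets. At time $t$ all its worlds have the same $z$ and the same own status, called the status of the cell.
- **(R2)** The values $d$ and $r$ of its worlds, and its oracle bit, do not change. A clock at *fire* or *done* moves to *done*.
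- **(R3)** The cell contains a source with $d=1$. At every world with $d=1$, $\sigma$ fires at $t$ iff $\tau$ fires at $t+1$.
- **(R4)** If the cell fires at $t$, then $z$ at time $t$ equals its oracle bit.
- **(R5)** Its content at $t+1$ is $g(\gamma^-,\gamma,\gamma^+)$ for all of the following choices at time $t$. Here $\gamma$ is its content, and $\gamma^+$ is the far content of any source with $d=1$. The value $\gamma^-$ is the far content of any target with $d=1$, or $\#$ if there is no such target.
- **(R6)** If $\sigma$ bears the mark $k$ and $\tau$ bears the pointer at time $t$, then $r=k$.

The initial rule $R_0$ says that the cell fires iff it contains no target with $d=1$. It also says that the content is the initial content for its oracle bit, with the head present iff the cell fires.

### 4.3 The Formula

For a property $Q$ of labels, let $\ulcorner Q\urcorner$ be the disjunction of the $\lambda^0$ such that $\lambda$ has property $Q$. Put

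$$\delta=m\wedge\ulcorner d=1\urcorner,\qquad \mu_1=m\wedge\ulcorner r=1\urcorner,\qquad \mu_2=m\wedge\ulcorner r\ge1\urcorner,$$
$$\chi=\ulcorner\text{exactly one of }\sigma,\tau\text{ fires}\urcorner,$$
$$\mathrm{Root}=\hat K_a\big(\delta\wedge\neg\mathrm{Sim}(\delta\vee s,L_{ab}?\delta)\big),\qquad \mathrm{Split}=\hat K_a\big(\mu_1\wedge\neg\mathrm{Sim}(\mu_1,L_{ab}?\mu_2)\big).$$

The formula of the reduction is $\Phi_n=\langle\mathrm{prep}\rangle\mathrm{Hist}(\theta,\theta_0)$, where

$$\theta=\mathrm{Box}\,R\wedge\mathrm{Free}\,\chi,\qquad \theta_0=\mathrm{Box}\big(R_0\wedge\mathrm{Root}\wedge(\hat K_bs\to\ulcorner\sigma\text{ fires}\urcorner)\big)\wedge\mathrm{Split}.$$

$\mathrm{Root}$ forces every cell to represent a natural number. $\mathrm{Split}$ says that the orders on $D_1$ and $D_2$ are not bisimilar, which happens exactly when they are well-founded. $\mathrm{Free}\,\chi$ prevents atoms that do not occur in $\Phi_n$ from breaking that bisimilarity.

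**Lemma 4.1 (Soundness).** If $\Phi_n$ is satisfiable, then $n\in U$.

**Lemma 4.2 (Completeness).** If $n\in U$, then $\Phi_n$ is satisfiable.

The proofs are in Appendices A and B.

## 5 Axiomatizability and Decidability

**Theorem 5.1.** Under either reading, validity is $\Pi^1_2$-complete for CDEL with $|A|\ge2$ and for EA with $|A|\ge3$. The same holds for their fragments without common knowledge.

*Proof.* The formula $\Phi_n$ is computable from $n$ and contains no $C_G$. By Lemmas 4.1 and 4.2, $\neg\Phi_n$ is valid iff $n\notin U$. Setting I covers CDEL with two agents. Setting II covers EA, and hence CDEL, with three or more. The upper bound is Lemma C.1. ∎

**Corollary 5.2.** In the cases of Theorem 5.1:

1. No recursive proof system is sound and complete, even if its rules may have infinite recursive sets of premises.
2. The finite model property fails, and some formula is equivalent to no formula of Action Model Logic with common knowledge.

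*Proof.* The theorems of such a system form the least fixed point of an arithmetical monotone operator. This is a $\Pi^1_1$ set, so it is not $\Pi^1_2$-hard.

Finite satisfiability is recursively enumerable (Appendix D), so some satisfiable formula has no finite model. Action Model Logic with common knowledge has the finite model property, by its translation into PDL [7, 18]. ∎

**Theorem 5.3.** In the cases of Theorem 5.1, validity over finite models is $\Pi^0_1$-complete. It is therefore not recursively enumerable.

**Theorem 5.4.** Under the guarded reading, EA with two agents and common knowledge is decidable.

These two theorems are proved in Appendices D and E.

Finite interleavings of actions with group $\{a,b\}$ expand into $;$ and $\cup$, as in the Expansion Law used in [1]. So adding interleaving to the logic of Theorem 5.4 leaves it decidable, while adding true concurrency makes it $\Pi^1_2$-complete.

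## 6 Conclusions

We determined the complexity of CDEL with at least two agents and of EA with at least three, and showed that neither is recursively axiomatizable. Leaving out common knowledge does not help, and neither does restricting to finite models or guarding the learning clause. The obstacle is the comparison of results up to bisimilarity. A recursively axiomatized logic of true concurrency must restrict that comparison, the language, or the class of models.

We have not treated CDEL with one agent, or EA with two agents under the unguarded reading. It would also be useful to find a syntactic class of concurrent actions that contains the usual card-game examples and admits reduction axioms.

## A Soundness Proof

We prove Lemma 4.1. If $\Phi_n$ is satisfiable, then $\mathrm{Hist}(\theta,\theta_0)$ holds in some prepared model $M$. Take $F,e,h_t$ from Lemma 3.7. Every cell obeys $R$ at all times and $R_0$ at time $0$. In particular, $d$ and $r$ do not depend on time.

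We will apply Lemma 3.2(b) at worlds of $\mathrm{Row}(h_0(e))$, with $\varphi=\delta\vee s$ or $\varphi=\mu_1$. Its proviso holds in both cases. By (P2) the $a$-class in $M|\varphi$ lies in the row, and each of its worlds is $b$-related to a source and a target with the same label.

**Step 1: every cell fires exactly once.** By (R2), a cell fires at most once.

Consider a link with $d=1$. By (R3), the cells of its sources fire at $t$ iff the cells of its targets fire at $t+1$. By $R_0$, the latter do not fire at time $0$. So if one cell meeting this link ever fires, all of them do.

Now let $u\in F$. By $\mathrm{Root}$, some $\delta$-world $y\sim_a h_0(u)$ falsifies $\mathrm{Sim}(\delta\vee s,L_{ab}?\delta)$. The component of $y$ in $M|(\delta\vee s)$ must contain an $s$-world. Otherwise it would equal the component of $y$ in $M|\delta$, and Lemma 3.2(b) would make the test true.

Take a shortest path in this component from $y$ to an $s$-world. By (P2) its last step is a $b$-step. So its last $\delta$-world satisfies $\hat K_bs$, and hence $\ulcorner\sigma\text{ fires}\urcorner$.

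Lift the path to $F$ along $h_0$. It connects the cell of $u$, through links with $d=1$, to a link whose source cells fire at time $0$. Hence the cell of $u$ fires.

Call the time at which a cell fires its *index*. For $u\in F$, let $\mathrm{own}(u)$ be the index of its cell. Let $\mathrm{far}(u)$ be the time at which its far status fires.

**Step 2: the cells run the machine.** At each time, $z$ is constant on cells and on links, and therefore on $F$. Let $X$ be the set of times at which $z=1$. By (R2) and (R4), a cell of index $i$ has oracle bit $X(i)$.

A cell of index $i$ contains a source with $d=1$, and every such source has far index $i+1$. It contains a target with $d=1$ iff $i>0$, and every such target has far index $i-1$. By $R_0$, (R5) and induction on $t$, its content at time $t$ is $c_t^X(i)$.

The machine eventually treats every pair. So by (R6), a link with source index $i$ and target index $j$ has $r=r^X(i,j)$.

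**Step 3: for all $u\in F$ and $j\in\mathbb N$ there is $u'\sim_a u$ with $(F,u')\simeq(F,u)$ and $\mathrm{far}(u')=j$.**

Apply Lemma 3.5(b) to $h_j(u)$, and lift the two worlds it provides along $h_j$. This gives two worlds in the cell of $u$, both bisimilar to $u$ in $F$. At time $j$, the label of one has the property defining $\chi$ and the label of the other does not. If $\mathrm{own}(u)\ne j$, the first has far index $j$. If $\mathrm{own}(u)=j$, the second does.

**Step 4: $\mathcal O_n^X$ is a well-order.** Suppose it is not, and write $\prec$ for $\prec^X$. Let $I$ be the set of numbers below which there is an infinite descending sequence. Then $I$ is a final segment with no least element. It meets $D_1$, and its complement lies in $D_1$. Write $i\equiv i'$ if $i=i'$ or both lie in $I$.

*Claim.* Let $k\in\{1,2\}$, $i\in D_k$, $i\equiv i'$ and $j'\ne i'$. Then some $j\in D_k$ with $j\equiv j'$ lies strictly on the same side of $i$ as $j'$ does of $i'$.

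There are three cases.

- If $j'\notin I$, take $j=j'$. Either $i=i'$, or both lie in $I$ and so above $j$.
- If $j'\in I$ and $j'\prec i'$, then $i\in I$. Take $j\in I$ below $i$.
- If $j'\in I$ and $i'\prec j'$, take $j\in I\cap D_k$ above $i$. This is possible because $D_k$ has no greatest element.

This proves the Claim.

Let $F_1$ be the union of the links with $r=1$, and $F_2$ the union of the links with $r\ge1$. By Step 2, $F_k$ consists of the links whose two indices lie in $D_k$ and whose target index is below the source index. Define

$$Z=\{(u,u')\in F_1\times F_2:\ (F,u)\simeq(F,u'),\ \mathrm{own}(u)\equiv\mathrm{own}(u'),\ \mathrm{far}(u)\equiv\mathrm{far}(u')\}.$$

We check that $Z$ is a bisimulation between $F_1$ and $F_2$. Related worlds have the same valuation.

A $b$-move is answered using bisimilarity in $F$. Both worlds stay in their links. The own and far indices are either kept on both sides or exchanged on both sides.

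An $a$-move, on either side, is first answered using bisimilarity in $F$. By Step 3, we may then replace the answer by a bisimilar world of the same cell whose far index is supplied by the Claim. The move and the answer are both sources or both targets. So the answer lies in the required $F_k$, and the new pair lies in $Z$.

The relation $Z$ contains $(u,u)$ for all $u\in F_1$. Moreover, $h_0$ restricts to bounded morphisms $F_k\to M|\mu_k$. Hence $(M|\mu_1,y)\simeq(M|\mu_2,y)$ for every $\mu_1$-world $y\sim_a h_0(e)$. By Lemma 3.2(b), all these worlds satisfy $\mathrm{Sim}(\mu_1,L_{ab}?\mu_2)$. This contradicts $\mathrm{Split}$, so $n\in U$. ∎

## B Completeness Proof

### B.1 Standard Models

Let $\{0,1\}\subseteq J\subseteq\mathbb N$. A *labelling* is either a map $J\times J\to\Lambda$ or the blank labelling $\emptyset$. Take a family of pairs $(\ell_k^0,\ell_k^1)$ of labellings, in which the first components and the second components form the same set. We call each index $k$ a *row*.

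The *standard model* of the family has a $b$-class $(k,i,j)$ for every row $k$ and all $i,j\in J$. This class contains:

- a source with valuation $\{m,q\}$, a target with valuation $\{m\}$, and a flag with valuation $\{f\}$;
- for each $\varepsilon$ with $\ell_k^\varepsilon\neq\emptyset$, an *$\varepsilon$-world* with valuation $\{\ell_k^\varepsilon(i,j)\}$;
- if $(i,j)=(0,1)$, a start world with valuation $\{s\}$.

The $a$-classes are as follows.

- All start worlds form one class.
- For each $k$ and $i$, the sources of the classes $(k,i,j)$ and the targets of the classes $(k,j,i)$, for $j\in J$, form one class. We call it cell $i$ of row $k$.
- Each $\varepsilon$-world forms a class with one new world, whose valuation is $\{p_\varepsilon\}$.

In Setting II, each world listed so far forms a $c$-class with one new world. The new world has the opposite value of $q$ and no other true atom. All classes not mentioned are singletons.

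This model is prepared, and $\mathrm{prep}$ leaves it unchanged up to isomorphism. The formula $\nu_\varepsilon$ holds exactly at the start worlds, sources, targets and $\varepsilon$-worlds. So $\lambda^\varepsilon$ holds in $(k,i,j)$ iff $\ell_k^\varepsilon(i,j)=\lambda$.

**Lemma B.1.** In a standard model $M$:

1. $\mathrm{Step}$ holds at every start world.
2. If $\psi$ holds at all $m$-worlds of a row, then so does $\mathrm{Box}\,\psi$.
3. Suppose that $\psi$ is constant on $b$-classes, and that every cell of a row contains all four combinations of values of $q$ and $\psi$. Then $\mathrm{Free}\,\psi$ holds at all $m$-worlds of that row.

*Proof.* We use Lemma 3.2(b). Its proviso holds because all sources and targets survive the restrictions involved.

(1) Whenever $\ell_k^1=\ell_{k'}^0$, relate each world of row $k$ in $M|\nu_1$ to the corresponding world of row $k'$ in $M|\nu_0$. Every row has a partner in each direction. So this is a bisimulation, and it matches the two classes of start worlds.

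(2) The row has the same component in $M|\psi^\dagger$ as in $M|\eta$.

(3) Consider the component of the row in $M|\psi^\dagger$, and the model $M_2$ from the proof of Lemma 3.5. Let the flags form one *kind*. Divide the $m$-worlds into four kinds according to $q$ and $\hat K_bf$. Both models have the following properties.

- Each $a$-class of $m$-worlds contains all four kinds.
- Flags are alone in their $a$-classes.
- Each $b$-class contains sources and targets, with or without flags.

So having the same kind is a bisimulation between them. An $m$-world $w$ has the same kind as one of the results $w^+,w^-$. Finally, $\mathrm{Box}\top$ holds by (2). ∎

### B.2 Proof of Lemma 4.2

Choose $X$ such that $\mathcal O_n^X$ is a well-order, and let $J=\mathbb N$. For $t\ge0$, let $\ell_t(i,j)=(\sigma,\tau,d,r,z)$ be the following label.

- $\sigma$ has content $c_t^X(i)$. Its clock is *wait*, *fire* or *done* according as $t<i$, $t=i$ or $t>i$.
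- $\tau$ is defined in the same way from $j$.
- $d=1$ iff $j=i+1$.
- $r=r^X(i,j)$ and $z=X(t)$.

For $t<0$ put $\ell_t=\emptyset$. Let $M$ be the standard model of the family $(\ell_t,\ell_{t+1})_{t\in\mathbb Z}$. We verify $\mathrm{Hist}(\theta,\theta_0)$ at the start world of row $0$.

The formula $\mathrm{on}$ holds at the start worlds of exactly the rows $t\ge0$. In these rows $\mathrm{wf}$ and $R$ hold by construction. Within cell $i$ of row $t$, the value of $\chi$ for far index $t$ differs from its value for every other far index. This is so for sources and for targets. By Lemma B.1, $\mathrm{Step}$ holds, and $\mathrm{Box}\,\mathrm{wf}\wedge\theta$ holds at all $m$-worlds of these rows.

In row $0$, both $R_0$ and $\hat K_bs\to\ulcorner\sigma\text{ fires}\urcorner$ hold by construction. Every cell of this row contains a $\delta$-world, which is connected in $M|(\delta\vee s)$ to the start world. The model $M|\delta$ has no $s$-world. So $\mathrm{Root}$ holds by Lemma 3.2(a). By Lemma B.1, the first conjunct of $\theta_0$ holds.

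It remains to verify $\mathrm{Split}$ at the source of $(0,0,1)$. The target $y$ of $(0,1,0)$ lies in the same cell and satisfies $\mu_1$.

In $M|\mu_1$ and in $M|\mu_2$, write $u\to u'$ if $u$ is $a$-related to a source that is $b$-related to the target $u'$. This relation is well-founded. The rank of $u$ is the position of its cell in the well-order $\prec^X$, and bisimilar worlds have the same rank.

Let $\xi$ be the order type of $D_1$. All ranks in $M|\mu_1$ are below $\xi$. Every component of $M|\mu_2$ contains a world of rank $\xi$. A bisimulation between two worlds covers both of their components. So $(M|\mu_1,y)$ is bisimilar to no world of $M|\mu_2$, and Lemma 3.2(a) gives $\mathrm{Split}$. ∎

## C Upper Bound Proof

**Lemma C.1.** Satisfiability in CDEL is $\Sigma^1_2$.

*Proof.* By induction on length, evaluating a formula or an action at all worlds of a model involves only finitely many models.

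A *certificate* for $M,w\models\varphi$ is a finite table. It lists these models and the truth sets and outcome relations met in the evaluation. For any two listed models with the same group, it also gives a relation $Z$ and an ordinal rank for each pair of worlds outside $Z$. We require the following.

- $Z$ is a bisimulation, possibly empty.
- Each pair outside $Z$ either differs in valuation, or has a move all of whose answers lead to pairs outside $Z$ of smaller rank.
- The table obeys Definition 2.4 with $Z$ in place of bisimilarity, and it makes $\varphi$ true at $w$.

The first two conditions force $Z$ to be bisimilarity. They can always be met, by ranking each pair according to the stage at which it leaves the transfinite approximation of bisimilarity. So a certificate exists iff $M,w\models\varphi$.

All three conditions are $\Delta_1$ in the Lévy hierarchy of set theory. Hence the satisfiability of $\varphi$ is a $\Sigma_1$ statement with the integer parameter $\varphi$. By Lévy's absoluteness theorem, it holds iff it holds in the hereditarily countable sets. A set of integers that is $\Sigma_1$ over the hereditarily countable sets is $\Sigma^1_2$ [16, Chapter 25]. ∎

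## D Finite Models Proof

We prove Theorem 5.3 by showing that finite satisfiability is $\Sigma^0_1$-complete.

**Membership.** Given a finite model of $\varphi$, keep the atoms of $\varphi$ and finitely many others that separate its distinct valuations. Make all remaining atoms false. This does not change the evaluation of $\varphi$, since other atoms matter only through equality of valuations. Models of this form can be enumerated and checked effectively.

**Hardness.** Take a machine started on a blank tape, with contents $c_t(i)$ and local law $g$. We may assume that it keeps its configuration after halting and otherwise never repeats a configuration.

Use labels $(\sigma,\tau,d)$ with $\sigma,\tau\in\Gamma$, and the following rules.

- $R'$: all worlds of the cell have the same own content, $d$ does not change, the cell contains a source with $d=1$, and (R5) holds.
- $\mathrm{First}$: the cell contains no target with $d=1$.
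- $R_0'$: the content is $c_0(0)$ if $\mathrm{First}$ holds, and blank otherwise.

We show that

$$\langle\mathrm{prep}\rangle\mathrm{Hist}(\mathrm{Box}\,R',\ \mathrm{Box}\,R_0'\wedge\mathrm{First})$$

has a finite model iff the machine halts.

Suppose it has a finite model. The prepared model $M$ is then finite too. Take $F,e,h_t$ from Lemma 3.7. A *forward path* is an infinite sequence of cells, starting at the cell of $e$, in which each cell has a source that shares a link with $d=1$ with a target in the next cell. Forward paths exist by $R'$. By induction on $t$, the $i$-th cell of any forward path has content $c_t(i)$ at time $t$.

Since $M$ is finite, $h_t(e)=h_{t'}(e)$ for some $t<t'$. Map a forward path into $M$ by $h_t$, and lift its image along $h_{t'}$. The lift is a forward path whose contents at time $t'$ are those of the original at time $t$. So $c_t=c_{t'}$, and the machine halts.

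Conversely, suppose the machine halts at time $N$. Let $J=\{0,\dots,N+2\}$, and put $\ell_t(i,j)=(c_t(i),c_t(j),d)$, where $d=1$ iff $j=\min(i+1,N+2)$. Take the standard model of the pairs

$$(\emptyset,\emptyset),\qquad(\emptyset,\ell_0),\qquad(\ell_t,\ell_{t+1})\quad\text{for }0\le t\le N .$$

Since $\ell_{N+1}=\ell_N$, the first and second components form the same set. Squares beyond $N$ stay blank, so (R5) holds at the last cell as well. By Lemma B.1, this finite model satisfies the formula at the start world of the row $(\ell_0,\ell_1)$. ∎

## E Decidability Proof

We prove Theorem 5.4. Let $A=\{a,b\}$ and use the guarded reading.

Let $\mathrm{PDL}^=$ be PDL over $\sim_a,\sim_b$, extended with formulas $\mathrm{Eq}_i(\varphi,\psi)$. Such a formula says that the $\varphi$-worlds and the $\psi$-worlds of the current $i$-class have the same set of valuations. All formulas of $\mathrm{PDL}^=$ are invariant under bisimulation.

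We use finite S5 action models $\mathsf E$ with preconditions in $\mathrm{PDL}^=$. Each has a group, and the product update keeps only the relations of that group. Products preserve bisimilarity.

The language $\mathrm{PDL}^=$ is effectively closed under the modalities $[\mathsf E,\mathsf e]$. For the PDL operators, these are the reduction laws of [7]. The remaining law is

$$[\mathsf E,\mathsf e]\mathrm{Eq}_i(\varphi,\psi)\leftrightarrow\Big(\mathrm{pre}(\mathsf e)\to\mathrm{Eq}_i\big(\textstyle\bigvee_{\mathsf e'\sim_i\mathsf e}\langle\mathsf E,\mathsf e'\rangle\varphi,\ \bigvee_{\mathsf e'\sim_i\mathsf e}\langle\mathsf E,\mathsf e'\rangle\psi\big)\Big).$$

**Lemma E.1.** For each EA formula we can compute an equivalent formula of $\mathrm{PDL}^=$. For each EA action $\alpha$ we can compute a finite set $\mathrm{Ev}(\alpha)$ of pointed action models, whose executions at any state are the results of $\alpha$ up to bisimilarity.

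*Proof.* We use simultaneous induction on length. The formula $[\alpha]\varphi$ becomes a conjunction over $\mathrm{Ev}(\alpha)$. A test becomes one event with the empty group. The operators $\cup$, $!$ and $;$ become union, selection of the left argument, and composition of action models.

Consider $L_G\alpha$, which builds a model $N$ from $M$. Its worlds have the form $(v,\{x\})$. Those for which $x$ has group $G$ are related only to each other. So we treat them separately from the rest.

*Results with group $G$.* We need the following fact. Suppose $(M',y)$ is a result of a type at $(M,v)$, and $y'\sim_i y$. Then $(M',y')$ is a result of that type at $(M,v')$ for some $v'\sim_i v$. This is vacuous for tests, follows from the guard for learning, and is preserved by $\cup$ and $;$.

Now relate each such world $(v,\{x\})$ to all states bisimilar to $x$. This is a bisimulation. The forth condition follows from the definition of $\approx_i$, and the back condition follows from the fact. So we put the members of $\mathrm{Ev}(\alpha)$ with group $G$ into $\mathrm{Ev}(L_G\alpha)$ unchanged.

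*Results with a smaller group.* These have at most one agent. Let $\mathcal E$ consist of the members of $\mathrm{Ev}(\alpha)\cup\mathrm{Ev}(t(\alpha))$ whose group is a proper subset of $G$. For $\mathsf e\in\mathcal E$ with group $\{i\}$, put $\psi_{\mathsf e}=\bigvee_{\mathsf e'\sim_i\mathsf e}\mathrm{pre}(\mathsf e')$.

Suppose $v\sim_i v'$, and $\mathsf e,\mathsf e'$ have group $\{i\}$ and are executable at $v,v'$ respectively. Their results are $\approx_i$-equivalent iff $\mathrm{Eq}_i(\psi_{\mathsf e},\psi_{\mathsf e'})$ holds at $v$. This formula is constant on the $i$-class.

Build an action model with group $G$ and events $(\mathsf e,(Q_i)_{i\in G})$. Here $\mathsf e\in\mathcal E$, and $Q_i$ is an equivalence relation on the members of $\mathcal E$ with group $\{i\}$.

- The precondition is $\mathrm{pre}(\mathsf e)$ together with the statement that each $Q_i$ consists exactly of the pairs $(\mathsf e_1,\mathsf e_2)$ for which $\mathrm{Eq}_i(\psi_{\mathsf e_1},\psi_{\mathsf e_2})$ holds.
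- Agent $i$ relates two events iff they have the same $Q_i$, and their first components either both have a group other than $\{i\}$ or are $Q_i$-related.

Relate the execution of such an event at $v$ to the worlds $(v,\{x\})$ in which $x$ is bisimilar to the execution of $\mathsf e$ at $v$. The accessibility conditions on the two sides coincide, so this is a bisimulation onto the rest of $N$. We put the events whose first component lies in $\mathrm{Ev}(\alpha)$ into $\mathrm{Ev}(L_G\alpha)$. ∎

**Lemma E.2.** Satisfiability in $\mathrm{PDL}^=$ is decidable.

*Proof.* Let $\varphi$ be satisfiable, and let $\Sigma$ be its set of subformulas, including those in tests. Unravel a model of $\varphi$ so that its classes form a tree. Each class then shares at most one world with the classes that precede it.

Divide each class into *blocks* of worlds with equal valuation. The *spectrum* of a block is the set of formulas of $\Sigma$ that are true somewhere in it. For $\psi,\psi'\in\Sigma$, the formula $\mathrm{Eq}_i(\psi,\psi')$ holds iff every spectrum in the $i$-class contains both or neither of them.

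Colour the worlds with $2^{|\Sigma|}$ colours so that, within each class, two worlds have the same colour iff their blocks have the same spectrum. This can be done class by class, since at most one world of each new class is already coloured.

Make all atoms outside $\Sigma$ false, and then encode the colours by $|\Sigma|$ fresh atoms. Each new block is the union of the old blocks of its class that have a given spectrum. By induction on $\Sigma$, all truth values are preserved.

So $\varphi$ is satisfiable iff it has a model in which only the atoms of a known finite set $P_0$ are ever true. On such models, $\mathrm{Eq}_i(\psi,\psi')$ is equivalent to

$$\bigwedge_\pi\big(\hat K_i(\pi\wedge\psi)\leftrightarrow\hat K_i(\pi\wedge\psi')\big),$$

where $\pi$ ranges over the descriptions of valuations of $P_0$. This replacement gives a PDL formula over $P_0$.

Finally, replace each $\sim_i$ by $(i\cup i^-)^*$. This reduces the problem to satisfiability in PDL with converse, which is decidable [18]. ∎

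Theorem 5.4 follows from Lemmas E.1 and E.2.
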